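# Eigenstate Entanglement Entropy in the Delocalized Phase of Power-Law Random Banded Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Łydżba, Rigol, and Vidmar found a closed form for the average eigenstate entanglement entropy of random quadratic Hamiltonians. On numerical grounds, they proposed that it also describes delocalized power-law random banded matrices. We study that model, with real Gaussian hoppings that decay as the power $-\alpha$ of the distance, at any fixed bandwidth. On a ring, we prove that the closed form gives the volume-law coefficient for every $0<\alpha<1$, the whole range predicted to be delocalized. We also prove that all but a vanishing fraction of the single-particle eigenstates spread evenly on macroscopic scales. Both results hold on open chains for $1/2<\alpha<1$. On open chains with $0<\alpha<1/2$ and a subsystem at one end, the closed form is correct for the half chain and strictly too large for every smaller positive fraction. At $\alpha=1$, the disorder-averaged entropy still obeys a volume law.

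***Introduction.*** The entanglement of highly excited eigenstates separates classes of many-body systems. Random pure states have a maximal volume-law coefficient [1], whereas typical eigenstates of translationally invariant free fermions do not [2]. For quadratic Hamiltonians, the reference value comes from random matrix theory. A basic question is which models with spatial structure attain it.

Consider $\hat H=\sum_{i,j=1}^L H_{ij}\hat f_i^\dagger\hat f_j$, where $H$ is real and symmetric, with eigenvalues $\lambda_1\le\dots\le\lambda_L$ and real eigenvectors $\psi_q$. The subsystem is ${\rm A}=\{1,\dots,L_{\rm A}\}$, its complement is B, and $f=L_{\rm A}/L\le1/2$. Let $\bar S$ be the von Neumann entropy of A, averaged over the $2^L$ many-body eigenstates. For random quadratic Hamiltonians, Łydżba, Rigol, and Vidmar [3] obtained

$$
\frac{\bar S}{L}\to s(f)=f\ln2-f-(1-f)\ln(1-f).\tag{1}
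$$

The value at $f=1/2$ had appeared in Ref. [4], and Eq. (1) is now established for invariant ensembles [5,6]. It is conjectured to hold whenever the single-particle problem is quantum chaotic [7].

The test case in Ref. [3] was the power-law random banded matrix (PLRBM) model. Its entries $H_{ij}$, $i\le j$, are independent centered Gaussians with variances

$$
v_{ij}=\frac1{1+(d_{ij}/\beta)^{2\alpha}}.\tag{2}
$$

Here $d_{ij}=|i-j|$ on an open chain, and $d_{ij}=\min(|i-j|,L-|i-j|)$ on a ring. Resonance counting and field theory predict delocalization for $\alpha<1$ and criticality at $\alpha=1$ [8,9].

For $\alpha>1/2$ and fixed $\beta$, the model has no mean-field limit. The variances are summable, and for small $\beta$ the on-site disorder dominates. Fan, Yang, and Yin [10] proved delocalization and quantum unique ergodicity in stronger forms than ours, but for $\alpha\ge1/2$ their bandwidth must grow as a power of $L$. For a hierarchical analog, von Soosten and Warzel [11] proved delocalization when the decay is slow enough. Here we reach every $\alpha<1$ at every fixed $\beta$.

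**Theorem 1.** *Fix $\beta>0$, and let $L\to\infty$ with $L_{\rm A}/L\to f\in(0,1/2]$.*

*(a) Equation (1) holds in probability and in mean in each of these cases:*

- *the ring with $0<\alpha<1$;*
- *the open chain with $1/2<\alpha<1$;*
- *the open chain with $0<\alpha\le1/2$ and $f=1/2$.*

*(b) For the open chain with $0<\alpha<1/2$ and $f<1/2$, one has $\limsup\mathbb E\bar S/L<s(f)$.*

*(c) For $\alpha=1$ and either geometry, one has $\liminf\mathbb E\bar S/L>0$.*

Part (b) includes the open chain with $\alpha=0.2$ simulated in Ref. [3], so the agreement found there for $f<1/2$ is not exact. Part (a) rests on a single-particle result. Write $P_J$ for the projector onto a set of sites $J$, and put $a=P_{\rm A}-f$ and $a_{qr}=\psi_q^Ta\psi_r$.

**Theorem 2.** *In the cases of Theorem 1(a),*

$$
\mathbb E\,\Delta_4\to0,\qquad \Delta_4=\frac1L\sum_{q,r}a_{qr}^4.\tag{3}
$$

*In the first two cases, A may be any interval.*

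The terms with $q=r$ show that all but $o(L)$ eigenvectors give A the weight $f+o(1)$, with probability tending to one.

We first reduce Eq. (1) to Eq. (3). We then use a weak Gaussian orthogonal ensemble (GOE) component contained in $H$, a mechanism known to produce ergodic eigenvectors [12–14]. This requires the local density of states to be spatially uniform at energy resolutions finer than $L^{1-2\alpha}$. Standard concentration stops at $L^{-1/2}$, and passing that barrier is the main step.

Positive constants $c,C$ do not depend on $L$. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms. We use Gaussian integration by parts and the Gaussian Poincaré and Efron–Stein inequalities. We also use Bonami's inequality: a real polynomial $F$ of degree $k$ in independent uniform signs satisfies $\mathbb EF^4\le9^k(\mathbb EF^2)^2$ [15].

***From matrix elements to the entropy.*** The following auxiliary lemma holds for any real orthonormal basis. Part (ii) is close to Kunisky's limit theorem for products of projections [16], which assumes much smaller matrix elements.

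**Lemma 1.** *Let $\Delta_2=L^{-1}\sum_qa_{qq}^2$.*

*(i) $s(f)-\bar S/L\ge\Delta_2^{3/2}/3$.*

*(ii) If $\Delta_4\to0$, then $s(f)-\bar S/L\to0$.*

*Proof.* Let $u_q$ be the restriction of $\psi_q$ to A, so that $\sum_qu_qu_q^T=1$. An eigenstate has correlation matrix $\mathcal J=\sum_qN_qu_qu_q^T$, with $N_q=\pm1$. A bar denotes the average over these signs. The series $\bar S=L_{\rm A}\ln2-\sum_{n\ge1}\overline{{\rm Tr}\mathcal J^{2n}}/[2n(2n-1)]$ of Ref. [2] gives

$$
\frac{\bar S}L=f\ln2-\int_0^1(1-t)g(t)\,dt,\qquad g(t)=\frac1L\sum_{n\ge1}t^{2n-2}\,\overline{{\rm Tr}\mathcal J^{2n}}.\tag{4}
$$

Fix $0<t<1$. Let $x_q\in[0,1]$ be the value of $u_q^T(1+t\mathcal J)^{-1}u_q$ with $N_q$ replaced by zero. It is independent of $N_q$, and

$$
u_q^T(1+t\mathcal J)^{-1}u_q=\frac{x_q}{1+tN_qx_q}.\tag{5}
$$

Put $w_q=x_q^2/(1-t^2x_q^2)$ and $\phi(w)=\sqrt{w(1+t^2w)}-t^2w$. Multiply Eq. (5) by $-N_q/t$, or by $1+tN_q$, then sum and average. The two results are

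$$
g=\frac1L\sum_q\overline{w_q},\qquad f=\frac1L\sum_q\overline{\phi(w_q)}.
$$

The function $\phi$ is concave, and $\phi'\ge t(1-t)$. Jensen's inequality therefore gives

$$
g\ge g_*:=\phi^{-1}(f)=\frac{\sqrt D-1+2ft^2}{2t^2(1-t^2)},\qquad D=1-4f(1-f)t^2 .
$$

Differentiation shows that $(1-t)\partial_fg_*=\partial_t\ln[1+4f(1-f)t+(1-2f)\sqrt D]$. Its integral over $[0,1]$ is $-\ln(1-f)$. Since $g_*=0$ at $f=0$,

$$
s(f)-\frac{\bar S}L=\int_0^1(1-t)(g-g_*)\,dt,\tag{6}
$$

and the integrand lies in $[0,1]$.

For (i), note that $g\ge g(0)=f^2+\Delta_2$. Also, $g_*\le f^2/(1-2ft^2)\le f^2+t^2$ for $t\le1/2$. Now restrict Eq. (6) to $t\le\sqrt{\Delta_2}\le1/2$.

For (ii), work in the basis $\psi_q$, with $N={\rm diag}(N_q)$ and $T_k=a(Na)^{k-1}$. We claim that, for each fixed $k$,

$$
\sum_{q,r}\overline{(T_k)_{qr}^4}=o(L).\tag{7}
$$

The case $k=1$ is the hypothesis, and we proceed by induction. If a superscript $p$ denotes flipping $N_p$, then

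$$
T_k-T_k^p=2N_p\sum_{j=1}^{k-1}T_je_pe_p^TT_{k-j}^p .
$$

Let $(B_j)_{qr}=\overline{(T_j)_{qr}^2}$. These symmetric matrices have row sums at most one, so $\|B_j\|\le1$. The Efron–Stein, Cauchy–Schwarz, and Bonami inequalities give

$$
{\rm Var}\,(T_k)_{qr}\le C_k\sum_{j<k}(B_jB_{k-j})_{qr}.
$$

The squared variances thus sum to at most $C_k\sum_{j<k}\|B_j\|_2^2=o(L)$.

The flip identity also bounds the norm of the $p$th column of $\overline{T_{k-1}N}$ by $\sum_{j<k}\overline{|(T_j)_{pp}|}$. Hence $\|\overline{T_k}\|_2^2=o(L)$. Bonami's inequality now yields Eq. (7).

The left side of Eq. (5) is a diagonal entry of $\sum_k(-t)^k(a+f)[N(a+f)]^k$, whose $k$th term has norm at most $t^k$. We have $N^2=1$ and $a^2=(1-2f)a+f(1-f)$. So each term is a combination of $1$, $N$, $T_j$, $NT_j$, $T_jN$, and $NT_jN$, with coefficients polynomial in $f$ and $t$.

By Eq. (7), the expression in Eq. (5) equals $c_0+c_1N_q+o(1)$ in mean square over $q$ and the signs, with nonrandom $c_0,c_1$. Conditioning on $N_q=1$ shows that the variance of $x_q$, over $q$ and the signs, tends to zero. Jensen's inequality becomes an equality in the limit, so $g-g_*\to0$. Dominated convergence in Eq. (6) finishes the proof. ∎

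***Effect of a weak GOE component.*** A GOE matrix $W$ has variances $1+\delta_{ij}$. Let $\partial_{ij}$ be the derivative in the direction $e_ie_j^T+e_je_i^T$. For a function $F$ of $K+\sigma W$, with $K$ independent of $W$, we have $\mathbb E[W_{ij}F]=\sigma\,\mathbb E\,\partial_{ij}F$.

Resolvents $G$ are evaluated at $z=E+i\eta$ with $0<\eta\le1$, and $\Gamma={\rm Im}\,G$. If $\mathbb E\,{\rm Tr}P_JH^2\le C|J|$, Chebyshev's inequality gives, for $\Lambda\ge1$,

$$
\int_{|E|>\Lambda}\mathbb E\,{\rm Tr}P_J\Gamma\,dE\le C|J|/\Lambda.\tag{8}
$$

**Lemma 2.** *Let $H=H_1+\sigma W_1$ and $H_1=H_2+\sigma W_2$. Here $H_2$ is real symmetric, $W_1,W_2$ are GOE, and all three are independent. Assume $\mathbb E\,{\rm Tr}H^2\le CL$ and $\sigma L\ge L^c$. Suppose that, for some $\eta$ with $L\eta\to\infty$ and $\eta/(L\sigma^2)\to0$,*

$$
\int\mathbb E\left|{\rm Tr}\,a\,{\rm Im}(H_1-E-i\eta)^{-1}\right|dE=o(L).\tag{9}
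$$

*Then Eq. (3) holds for $H$.*

*Proof.* Write either decomposition as $\tilde H=K+\sigma W$. Condition on $K$ and use its eigenbasis, indexed by $j,k$. Let $b$ be the diagonal part of $a$ in this basis. For now, $\lambda_q$, $\psi_q$, and $G$ refer to $\tilde H$.

*The off-diagonal part.* The conditional law of $\tilde H$ is invariant under conjugation by a diagonal matrix $\epsilon$ of random signs. We may therefore replace $\psi_q$ by $\epsilon\psi_q$.

Put $B_{jq}=\psi_q(j)^2$ and $U_{jk}=a_{jk}^2$. Both matrices have norm at most one. The second moment of $\psi_q^T\epsilon(a-b)\epsilon\psi_r$ over the signs is at most $2(B^TUB)_{qr}$. By Bonami's inequality,

$$
\mathbb E\sum_{q,r}[\psi_q^T(a-b)\psi_r]^4\le C\,\mathbb E\|B\|_2^2\le C\,\mathbb E\sum_q\max_j\psi_q(j)^2=o(L).\tag{10}
$$

To justify the last step, we use the minor argument of Ref. [17]. Let $\nu_k,\varphi_k$ be the ordered eigenvalues and the eigenvectors of $\tilde H$ with row and column $j$ removed. Let $h$ be the removed column and $\psi_q'$ the truncated eigenvector. The eigenvalue equation gives

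$$
\psi_q(j)\,\varphi_k^Th=(\lambda_q-\nu_k)\,\varphi_k^T\psi_q'.
$$

The $\varphi_k^Th$ are independent centered Gaussians of variance $\sigma^2$. Take $n=\lceil\ln^2L\rceil$, sum the squares over $q\le k<q+n$, and use interlacing. With probability tending to one, for all $j$ and $q\le L-n$,

$$
\psi_q(j)^2\le\frac{2(\lambda_{q+n}-\lambda_q)^2}{n\sigma^2}.
$$

On average only $O(L/n^2)$ eigenvalues lie outside $[-n,n]$. Inside it, at most $2L/n$ of these gaps exceed $n^3/L$. All remaining eigenvectors satisfy $\max_j\psi_q(j)^2\le2n^5/(\sigma L)^2\to0$. This proves Eq. (10).

*The diagonal part.* Set

$$
\tau={\rm Tr}\,\Gamma,\qquad Z=\eta\,{\rm Tr}(bGbG^*),\qquad Y=[b,GbG^*],\qquad w=(\tau+1/\eta)^{-1}.
$$

The number $Z$ is real, and $|Z|\le\tau$. Because $b$ commutes with $K$,

$$
\sigma\,{\rm Tr}\,WY={\rm Tr}\,\tilde HY=2i({\rm Tr}\,b^2\Gamma-Z).
$$

Differentiating the resolvents gives

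$$
\sum_{j,k}\partial_{jk}Y_{kj}=\frac{2i}\eta\left[Z\tau-({\rm Tr}\,b\Gamma)^2\right]+O(\tau/\eta^2),
$$

$$
\sum_{j,k}Y_{kj}\,\partial_{jk}w=2w^2\,{\rm Tr}(Y\,{\rm Im}\,G^2)=O(\eta^{-2}).
$$

The first error consists of four single traces with three resolvents, each bounded by $\|G\|\|G\|_2^2\le\tau/\eta^2$.

Now integrate by parts in $\mathbb E[w\,{\rm Tr}\,WY]$. Using $w\tau\le1$ and $|Z-wZ\tau|\le1/\eta$, we obtain

$$
\mathbb EZ\le\mathbb E|{\rm Tr}\,b\Gamma|+2\eta/\sigma^2+C/\eta\le\mathbb E|{\rm Tr}\,a\Gamma|+o(L).\tag{11}
$$

The second inequality uses sign invariance, since $b$ is the average of $\epsilon a\epsilon$. For any real symmetric $b$, with $b_{qr}=\psi_q^Tb\psi_r$,

$$
\int Z\,dE=\pi\sum_{q,r}\frac{4\eta^2\,b_{qr}^2}{(\lambda_q-\lambda_r)^2+4\eta^2}\ge\pi\sum_qb_{qq}^2.\tag{12}
$$

*Conclusion.* First take $\tilde H=H_1$. Integrate Eq. (11) over $|E|\le\Lambda$, and use Eq. (8) outside. Let $L\to\infty$ and then $\Lambda\to\infty$. Equations (9) and (12) give $\mathbb E\sum_qb_{qq}^2=o(L)$. Together with Eq. (10), this shows that the diagonal part $b'$ of $a$ in the eigenbasis of $H_1$ satisfies $\mathbb E\|b'\|_2^2=o(L)$.

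Next take $\tilde H=H$, so that $b=b'$. Equation (10) gives $L\,\mathbb E\Delta_4\le8\,\mathbb E\|b'\|_2^2+o(L)=o(L)$. ∎

***Local density of states.*** We now turn to Eq. (9). In this section $H$ has independent centered Gaussian entries with

$$
v_{ii}\ge c,\qquad v_{ij}\le C(1+d_{ij})^{-2\alpha},\qquad 1/2<\alpha\le1.\tag{13}
$$

Let $G=(H-\zeta-z)^{-1}$ with $\eta\ge1/L$. Here $\zeta$ is a deterministic diagonal matrix with ${\rm Im}\,\zeta\ge0$ and $\|\zeta\|\le1$. Write $\langle G\rangle_J={\rm Tr}(P_JG)/|J|$. For real vectors $u$, the Ward identity reads

$$
u^T\Gamma u=\sum_k(\eta+{\rm Im}\,\zeta_k)\,|(Gu)_k|^2.\tag{14}
$$

We use the Graf–Vaghi form of Minami's estimate [18,19]: if $\Sigma$ is an $n\times n$ matrix with ${\rm Im}\,\Sigma>0$, then

$$
\int_{\mathbb R^n}\det{\rm Im}\,({\rm diag}(x)-\Sigma)^{-1}dx\le\pi^n.
$$

By the Schur complement formula, for all sets of sites $X$ and $J$,

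$$
\mathbb E\det\Gamma_{XX}\le C^{|X|},\qquad \mathbb E\,2^{\eta\,{\rm Tr}P_J\Gamma}\le\mathbb E\det(1+\eta\Gamma_{JJ})\le e^{C\eta|J|}.\tag{15}
$$

The second chain uses $0\le\eta\Gamma\le1$ and the expansion of the determinant in principal minors.

**Lemma 3.** *Suppose $\eta|J|\ge L^c$. For large $L$, with probability at least $1-e^{-L^{c'}}$, one has ${\rm Im}\langle G\rangle_J\le C$ for all $E$. If $\zeta=0$, then on that event $|\langle G(z')\rangle_J|\le C\ln L$ whenever ${\rm Im}\,z'\ge\eta$. Moreover, $\int\mathbb E|\langle G\rangle_J|^2dE\le C$.*

*Proof.* Apply Eq. (15) and Markov's inequality on a grid of spacing $\eta$ in $[-2L,2L]$, and interpolate with Harnack's inequality. Other energies are covered by the event $\|H\|\le L$, which fails with probability at most $e^{-cL}$.

For $\zeta=0$, the spectral measure of $\langle G\rangle_J$ then gives mass at most $C\eta$ to each interval of length $\eta$. This implies the logarithmic bound.

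Finally, $m=\langle G\rangle_J$ is analytic in the upper half-plane and behaves as $-1/z$ at infinity. Hence $\int{\rm Im}\,m\,dE=\pi$ and $\int|m|^2dE=2\int({\rm Im}\,m)^2dE$. The last quantity is at most $C$ on the good event and at most $2\pi/\eta$ elsewhere. ∎

The next lemma says that cutting bonds costs only their total variance, up to logarithms. This holds however resonant the sites they join may be.

**Lemma 4.** *Suppose $\eta+{\rm Im}\,\zeta_k\ge y\ge\eta$ for $k\in I$, and let $X=y\,{\rm Tr}P_IG$. Let $X_0$ be the same quantity with a set $\mathcal C$ of off-diagonal pairs deleted from $H$. For every $\xi\in\mathbb C$,*

$$
\mathbb E|X-\xi|\le\mathbb E|X_0-\xi|+1+C\ln^2L\sum_{\{i,j\}\in\mathcal C}v_{ij}.\tag{16}
$$

*Proof.* Let $F=(1+|X-\xi|^2)^{1/2}$, and multiply the variances in $\mathcal C$ by $\theta\in[0,1]$. Then $\partial_\theta\mathbb EF=\frac12\sum_{\mathcal C}v_{ij}\mathbb E\,\partial_{ij}^2F$. It suffices to prove $|\mathbb E\,\partial_{ij}^2F|\le C\ln^2L$. With $\partial_i=\partial/\partial H_{ii}$, define $\Box$ by

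$$
\partial_{ij}^2=4\partial_i\partial_j+\Box .
$$

Let $G_2$, $\Gamma_2$, and $T$ be the restrictions of $G$, $\Gamma$, and $yGP_IG$ to $\{i,j\}$. Then $\partial_iX=-T_{ii}$ and $\partial_{ij}X=-2T_{ij}$. By Eq. (14), $|u^TTu|\le u^T\Gamma_2u$ for real $u$.

Integration by parts in $H_{jj}$ gives

$$
|\mathbb E\,\partial_i\partial_jF|\le C\,\mathbb E\big[|H_{jj}|\,\Gamma_{ii}\big]\le C,
$$

because $\int\Gamma_{ii}\,dH_{ii}=\pi$.

As a function of $X\in\mathbb R^2$, $F$ has gradient and Hessian of norm at most one. Diagonalize the Hessian. The chain rule then gives, for two phases $\vartheta_1,\vartheta_2$,

$$
|\Box F|\le|\Box X|+4\sum_{k=1}^2\left|\det{\rm Re}(e^{i\vartheta_k}T)\right|\le|\Box X|+8\det\Gamma_2.
$$

The last step uses $-\Gamma_2\le{\rm Re}(e^{i\vartheta}T)\le\Gamma_2$. Equation (15) bounds $\mathbb E\det\Gamma_2$.

It remains to bound $\Box X$. Replace $\zeta$ by $\zeta+\omega P_I$, and let $\mathcal D=\ln\det G^{-1}$. Then $X=-y\,\partial_\omega\mathcal D$ at $\omega=0$, and

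$$
\partial_{ij}^2\mathcal D=-2(G_{ii}G_{jj}+G_{ij}^2),\qquad\partial_i\partial_j\mathcal D=-G_{ij}^2.
$$

Hence $\Box X=2y\,\partial_\omega\det G_2$. Cauchy's formula gives $\mathbb E|\Box X|\le4\sup_{|\omega|=y/2}\mathbb E|\det G_2|$.

Now $\det G_2=G_{ii}G^{(i)}_{jj}$, where $G^{(i)}$ is the resolvent with site $i$ removed. Each factor has the form $1/(H_{kk}-w)$, with $w$ independent of $H_{kk}$ and ${\rm Im}\,w\ge\eta/2$. Integrating first over $H_{ii}$ and then over $H_{jj}$ gives $\mathbb E|\det G_2|\le C\ln^2L$. ∎

**Proposition.** *Assume Eq. (13) with $\alpha<1$. Suppose also that $v_{ij}$ depends only on $d_{ij}$ and $L$, and that $v_{ij}\ge c(1+d_{ij})^{-2\alpha}$. Put $\gamma=2-2\alpha$, $\eta=L^{-1+9\gamma/10}$, and $\zeta=0$. Then, for any interval A,*

$$
\int\mathbb E|{\rm Tr}\,a\Gamma|\,dE=o(L).
$$

The idea is to find two widely separated lengths at which spatial averages of $G_{ii}$ agree. Hoppings at the shorter length then act as a uniform absorption. That absorption is strong enough to decouple a region of the longer length from its surroundings.

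*Proof.* Write $m_J=\langle G\rangle_J$.

*Step 1: choice of lengths.* Let $Q=\lceil e^{\sqrt{\ln L}}\rceil$ and $k_0=\lfloor(\ln L)^{1/4}\rfloor$. Define $r_k=\lceil L^{1-\gamma/10}\rceil Q^{2k}$ for $0\le k\le k_0$. Discard $o(L)$ sites, and tile the rest by nested intervals of these lengths.

The differences between successive tile averages of $G_{ii}$ are orthogonal functions of $i$. By Lemma 3 and the pigeonhole principle, there is a deterministic $k<k_0$ such that

$$
\int\mathbb E\ \underset{I}{\rm avg}\ \underset{J\subset I}{\rm avg}\ |m_J-m_I|^2\,dE\le C/k_0\to0.\tag{17}
$$

Here $J$ runs over tiles of length $r=r_k$, and $I$ over tiles of length $R=Q^2r$.

For a given $I$, decompose $H=H'+\sigma_r\sum_{J\subset I}W_J$ into independent Gaussian matrices, where $W_J$ is GOE on $J$. Take $\sigma_r^2$ to be a small constant times $r^{-2\alpha}$, so that $H'$ satisfies Eq. (13). Put $t=r\sigma_r^2\asymp r^{\gamma-1}$. For large $L$,

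$$
1\le t/\eta\le L^{\gamma/5},\qquad r\eta\ge L^{4\gamma/5},\qquad Q=L^{o(1)}.\tag{18}
$$

Fix $\Lambda$, and choose $E\in[-\Lambda,\Lambda]$ and $I$ uniformly at random. Below, convergence in probability includes these choices.

*Step 2: the system with absorption.* For $u$ in the upper half-plane, let $G^u=(H'-z-tuP_I)^{-1}$. Split $I$ into $Q$ intervals of length $\ell=Qr$. The restrictions of $H'$ to these intervals are independent and identically distributed.

Let $m_0$ be the Stieltjes transform of their expected spectral distribution. It does not depend on $I$, and ${\rm Im}\,m_0\le C$ by averaging over a diagonal entry.

Let $u$ range over a compact subset $\mathcal U$ of the upper half-plane, and put $y=\eta+t\,{\rm Im}\,u\asymp t$. Cut all bonds leaving any of the $Q$ intervals. Their total variance is at most $CQ\ell^\gamma$.

After cutting, $\langle G^u\rangle_I$ is an average of $Q$ independent terms. Each has mean $m_0(z+tu)$ and, by Lemma 3, variance at most $C\ln^2L$. Lemma 4 gives

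$$
\mathbb E\left|\langle G^u\rangle_I-m_0(z+tu)\right|\le\frac{C\ln L}{\sqrt Q}+\frac C{tR}+\frac{C\ln^2L}{Q^{1-\gamma}}\to0.
$$

The mean value inequality for analytic functions, on a slightly larger compact set, upgrades this to

$$
\mathbb E\sup_{u\in\mathcal U}\left|\langle G^u\rangle_I-m_0(z+tu)\right|\to0.\tag{19}
$$

The same inequality and Lemma 3 show that ${\rm avg}_J\sup_{u\in\mathcal U}|\langle G^u\rangle_J|^2$ has bounded mean.

*Step 3: integrating out the blocks.* Let $\mathbb E'$ be the expectation over the $W_J$. Put

$$
\mu_J=\mathbb E'm_J,\qquad\mu=\mathbb E'm_I,\qquad M=\Big(H'-z-t\sum_{J\subset I}\mu_JP_J\Big)^{-1}.
$$

By Lemma 3 and Markov's inequality, all ${\rm Im}\,\mu_J\le C$ with probability tending to one. On that event, the Poincaré inequality and Eq. (14) give

$$
\mathbb E'|m_J-\mu_J|^2\le\frac{C\sigma_r^2}{r^2}\,\mathbb E'\|GP_JG\|_2^2\le\frac{C\,t/\eta}{(r\eta)^2}.
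$$

In particular, $m_I-\mu\to0$ in probability.

The resolvent identity and integration by parts give

$$
\mathbb E'G-M=M\,\mathbb E'[DG],\qquad D=\sum_{J\subset I}\left[t(m_J-\mu_J)P_J+\sigma_r^2P_JGP_J\right].
$$

By Eq. (18), $\eta^{-2}\mathbb E'\|D\|^2\le CQ^2(t/\eta)^3(r\eta)^{-2}\to0$. Cauchy–Schwarz and Eq. (14) give

$$
|\mu_J-\langle M\rangle_J|^2\le\eta^{-2}\,\mathbb E'\|D\|^2\ {\rm Im}\,\mu_J\ {\rm Im}\langle M\rangle_J.
$$

Since ${\rm Im}\langle M\rangle_J\le C+|\mu_J-\langle M\rangle_J|$, it follows that

$$
\max_{J\subset I}|\mu_J-\langle M\rangle_J|\to0\quad\text{in probability}.\tag{20}
$$

*Step 4: making the absorption uniform.* Fix $\delta>0$, and work on the event that ${\rm Im}\,\mu\ge\delta$ and $|\mu|\le1/\delta$. Equation (17) and Jensen's inequality give ${\rm avg}_J|\mu_J-\mu|^2\to0$ in probability.

Call $J$ good if $|\mu_J-\mu|\le\delta/2$, and let $P'$ project onto the good tiles. On these tiles, both $M$ and $G^\mu$ have absorption at least $t\delta/2$. The resolvent identity and Eq. (14) give

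$$
\begin{aligned}
\frac1R\left|{\rm Tr}P'(M-G^\mu)\right|&\le\frac tR\sum_J|\mu_J-\mu|\,\|P'MP_J\|_2\,\|P'G^\mu P_J\|_2\\
&\le\frac2\delta\ \underset J{\rm avg}\ |\mu_J-\mu|\,\big({\rm Im}\langle M\rangle_J\,{\rm Im}\langle G^\mu\rangle_J\big)^{1/2}.
\end{aligned}
$$

This tends to zero in probability, by Eq. (20) and the last statement of Step 2.

The other tiles form a vanishing fraction of $I$. Their contribution is negligible by Cauchy–Schwarz, since ${\rm avg}_J|\langle M\rangle_J|^2$ and ${\rm avg}_J|\langle G^\mu\rangle_J|^2$ are bounded in probability. Equations (19) and (20) now show that, on our event,

$$
\mu-m_0(z+t\mu)\to0\quad\text{in probability}.\tag{21}
$$

*Step 5: the scalar equation.* The equation $u=m_0(z+tu)$ has a unique solution $m_*(z)$ in the upper half-plane. This solution is the Stieltjes transform of a probability measure [20,21].

Approximate solutions $u_L$ in a compact subset of the upper half-plane satisfy $u_L-m_*(z)\to0$. Indeed, the maps $u\mapsto m_0(z+tu)$ have bounded imaginary parts and are bounded at $u_L$, so they form a normal family. Along a subsequence, $u_L\to u_\infty$ and the maps converge to some $\Phi$ with $\Phi(u_\infty)=u_\infty$. Since ${\rm Im}\,\Phi$ is bounded, $\Phi$ is not the identity. Hurwitz's theorem gives exact solutions converging to $u_\infty$, and these must be $m_*(z)$.

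Apply this to Eq. (21). The event $|\mu|>1/\delta$ has probability $O(\delta^2)$. On the event ${\rm Im}\,\mu<\delta$, we have ${\rm Im}\,m_I\le\delta+o(1)$. Letting $\delta\to0$ shows that $({\rm Im}\,m_I-{\rm Im}\,m_*)_+\to0$ in probability. By Lemma 3, it also converges in mean.

Equation (8) removes the cutoff $\Lambda$. Both imaginary parts integrate to $\pi$, so the one-sided estimate implies

$$
\underset I{\rm avg}\int\mathbb E\,|{\rm Im}\,m_I-{\rm Im}\,m_*|\,dE\to0.
$$

Finally, $a$ is traceless and is constant on all but two tiles $I$. Those tiles and the discarded sites contribute $o(L)$, because $\int\Gamma_{ii}\,dE=\pi$. The Proposition follows. ∎

***Derivation of Eq. (1) for the PLRBM model.*** We now prove Theorem 2, which gives Theorem 1(a) by Lemma 1(ii).

Take $\sigma^2=\frac18\min_{i,j}v_{ij}\asymp L^{-2\alpha}$. Subtracting variances gives a decomposition as in Lemma 2. The variances of $H_1$ depend only on the distance and on $L$, and they lie between $3v_{ij}/4$ and $v_{ij}$.

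For $1/2<\alpha<1$, the Proposition applied to $H_1$ gives Eq. (9) in both geometries. The other hypotheses of Lemma 2 hold because

$$
\sigma L\asymp L^{1-\alpha},\qquad L\eta=L^{9\gamma/10},\qquad \eta/(L\sigma^2)\asymp L^{-\gamma/10}.
$$

For $0<\alpha\le1/2$, divide $H$ by $(\max_i\sum_jv_{ij})^{1/2}$, which leaves its eigenvectors unchanged. Then $\mathbb E\,{\rm Tr}H^2\le L$ and $L\sigma^2\ge c/\ln L$, so we may take $\eta=L^{-1/8}$. For the resolvent of $H_1$, the Poincaré inequality gives

$$
{\rm Var}\,{\rm Tr}\,a\Gamma\le CL\eta^{-4}=o(L^2).
$$

On the ring, the mean of ${\rm Tr}\,a\Gamma$ vanishes by translation invariance. On the open chain with $f\to1/2$, we first change $a$ by $o(L)$ in trace norm to make it odd under reflection. This changes the integral in Eq. (9) by $o(L)$, and the mean again vanishes. With Eq. (8), we obtain Eq. (9) in both cases, and Lemma 2 applies. ∎

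***Deviations on open chains.*** We prove Theorem 1(b). For $0<\alpha<1/2$, rescale $H$ by $L^{\alpha-1/2}$. The row sums of the variances, at $x=i/L$, converge uniformly to

$$
V(x)=\frac{\beta^{2\alpha}}{1-2\alpha}\left[x^{1-2\alpha}+(1-x)^{1-2\alpha}\right].
$$

This function is symmetric about $1/2$ and strictly increasing on $[0,1/2]$. Hence, for $f<1/2$,

$$
\frac1L\mathbb E\,{\rm Tr}\,aH^2\to\int_0^fV\,dx-f\int_0^1V\,dx<0.
$$

Wick's formula gives $\mathbb E\,{\rm Tr}H^4\le CL$. Since ${\rm Tr}\,aH^2=\sum_qa_{qq}\lambda_q^2$, Cauchy–Schwarz yields $\mathbb E\Delta_2\ge c$ for large $L$. Lemma 1(i) and Jensen's inequality complete the proof. ∎

The cause is that sites near the ends have a smaller total hopping variance. The weight of an eigenstate in A therefore depends on its energy.

***Critical point.*** We prove Theorem 1(c). Let $\alpha=1$ and $\eta=n/L$, where $n\ge1$ is a constant chosen below. Write $\tau_{\rm A}={\rm Tr}P_{\rm A}\Gamma$, $\tau_{\rm B}={\rm Tr}P_{\rm B}\Gamma$, and $\tau=\tau_{\rm A}+\tau_{\rm B}$. By Eq. (15), $\mathbb E\tau^3\le CL^3$, uniformly in $n$.

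We first show that the densities of states of A and B overlap. For $i\in{\rm A}$, write $G_{ii}=1/(H_{ii}-z-\Sigma_i)$. Here $\Sigma_i$ is independent of $H_{ii}$, and it is the Stieltjes transform of a measure of mass $\sum_{j\ne i}H_{ij}^2$. By the weak-$L^1$ bound for Stieltjes transforms, the set of energies with $|\Sigma_i|>\Lambda'$ has expected length at most $C/\Lambda'$.

If $|E|\le\Lambda$ and $|\Sigma_i|\le\Lambda'$, the average of $\Gamma_{ii}$ over $H_{ii}$ is at least some $c(\Lambda,\Lambda')>0$. Varying $H_{ii}$ changes $\tau_{\rm B}$ by at most $\pi/\eta$, since $|\partial_i\tau_{\rm B}|\le\Gamma_{ii}/\eta$. Equation (8) and Cauchy–Schwarz give

$$
\int_{-\Lambda}^{\Lambda}\mathbb E[\Gamma_{ii}\tau_{\rm B}]\,dE\ge c(\Lambda,\Lambda')\,L\left[\frac\pi2-\frac C\Lambda-C\sqrt{\frac\Lambda{\Lambda'}}-\frac{2\pi\Lambda}n\right].
$$

Choose $\Lambda$, $\Lambda'$, and $n$ large, in that order. Summing over $i$ gives

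$$
\int_{-\Lambda}^\Lambda\mathbb E[\tau_{\rm A}\tau_{\rm B}]\,dE\ge cL^2.\tag{22}
$$

Now write $H=K+\sigma W$ with $W$ an independent GOE matrix and $\sigma\asymp1/L$. Regard $F=\eta P_{\rm A}GP_{\rm B}$ as a function of the standard Gaussians in $W$. For fixed matrices $X,Y$, the expectation $\mathbb E\|XWY\|_2^2$ lies between $\|X\|_2^2\|Y\|_2^2$ and twice that value. Hence

$$
\sigma^2\tau_{\rm A}\tau_{\rm B}\le\|\nabla F\|_2^2\le2\sigma^2\tau^2,\qquad\|\nabla^2F\|_2^2\le C\sigma^4\tau^3/\eta.
$$

Both upper bounds have bounded mean. Expanding $F$ in Hermite polynomials and applying Cauchy–Schwarz gives

$$
\left(\mathbb E\|\nabla F\|_2^2\right)^2\le\mathbb E\|F\|_2^2\ \mathbb E\left(\|\nabla F\|_2^2+\|\nabla^2F\|_2^2\right).
$$

With Eq. (22), this yields $\int\mathbb E\|F\|_2^2\,dE\ge c$.

On the other hand, $\|F\|_2^2=\eta(\tau_{\rm A}-Z)$, where $Z$ is defined with $b=P_{\rm A}$. Since $\overline{{\rm Tr}\mathcal J^2}=\sum_q(\psi_q^TP_{\rm A}\psi_q)^2$, Eq. (12) gives

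$$
\int\|F\|_2^2\,dE\le\pi\eta\left(L_{\rm A}-\overline{{\rm Tr}\mathcal J^2}\right)\le\frac{\pi\eta\,\bar S}{\ln2}.
$$

The last inequality follows from the entropy series and ${\rm Tr}\mathcal J^{2n}\le{\rm Tr}\mathcal J^2$. Thus $\mathbb E\bar S\ge cL$. ∎

***Summary.*** For the real Gaussian PLRBM model at any fixed bandwidth, Eq. (1) holds on the ring for $0<\alpha<1$ and on the open chain for $1/2<\alpha<1$. In those ranges, almost all single-particle eigenstates are macroscopically equidistributed, even when the on-site disorder dominates the hopping. For $0<\alpha<1/2$, open boundaries lower the volume-law coefficient of an end segment with $f<1/2$. A volume law persists on average at $\alpha=1$.

We have not treated $\alpha>1$, or the open chain at exactly $\alpha=1/2$ with $f<1/2$. Whether the coefficient at $\alpha=1$ converges, and whether it lies strictly below $s(f)$, is also not settled here.
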